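\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\smt}{smt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\title{A barrier at $5/3$ for integral formulations approximating Steiner trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stephan~\cite{Stephan} used an extension of disjunctive programming to write the
spanning tree heuristic for Steiner trees as a compact linear program. It has
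ratio $2$ and defines an integral polyhedron in the edge space. We ask how far
the ratio can be lowered while integrality is kept. For the complete graph with
$n+1$ terminals and $n$ other nodes, we prove that every integral polyhedron that
approximates the Steiner tree problem from above within $5/3-\eps$, for all
nonnegative costs, has extension complexity $2^{n^{\Omega_\eps(1)}}$. Moreover,
one cannot optimize over such polyhedra in polynomial time unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$. The vertices may be arbitrary multigraphs
connecting the terminals. The second bound is tight, since known results attain
$5/3$ in polynomial time. Without integrality, compact formulations of ratio
$1.39$ exist. Whether compact integral formulations attain a constant ratio in
$[5/3,2)$ remains open.
\end{abstract}

\section{Introduction}

A linear system in variables $(x,y)$ is an {\em extended formulation} of a
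polyhedron $P$ if $P$ consists of the $x$-parts of its solutions. The
{\em extension complexity} $\xc(P)$ is the least number of inequalities in such a
system. Formulations of polynomial size are called {\em compact}.

Balas~\cite{Balas} described the convex hull of a union of polyhedra by means of
multipliers that range over a simplex. Stephan replaced the simplex by an
arbitrary 0/1-polytope. We restate his result for minimization.

\begin{Theorem}[Stephan~{\cite[Theorem 1.3]{Stephan}}] \label{T:stephan}
Let $C\lambda+D\mu\ge d$ be an extended formulation of a 0/1-polytope
$\Pi\subseteq\R^\MI$, and for $i\in\MI$ let $A^ix+B^iy\ge b^i$ be one of a pointed
polyhedron $P^i$. If all values $\bar c_i:=\min\{c^Tx\,|\,x\in P^i\}$ are finite,
then the minimum of $c^Tx$ subject to
\begin{equation} \label{eq:couple}
x=\sum_{i\in\MI}x^i,\qquad A^ix^i+B^iy^i\ge\lambda_ib^i\;\;(i\in\MI),\qquad
C\lambda+D\mu\ge d
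\end{equation}
equals $\min\{\bar c^T\lambda\,|\,\lambda\in\Pi\}$. \hfill$\Box$
\end{Theorem}

In his first application, the $P^i$ describe the paths between two terminals of a
Steiner tree instance, and $\Pi$ is the spanning tree polytope on the terminals.
The result is a compact linear program whose value lies between the cost of an
optimal Steiner tree and twice that cost. Unlike a relaxation, it always has an
optimal solution that is a network connecting the terminals, in which an edge may
be bought several times. It is natural to try for a better ratio with larger
components and another coupling polytope, or with a different construction
altogether. We prove a limit that applies to all such attempts.

Let $G_n$ be the complete graph on $\{r\}\cup T\cup N$, where $|T|=|N|=n$, and let
$E$ be its edge set. The terminals are the nodes of $S:=\{r\}\cup T$. For
$c\in\R^E_+$, let $\smt(c)$ be the minimum cost of a Steiner tree for $S$. A
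polyhedron $P\subseteq\R^E_+$ with $P=P+\R^E_+$ is a {\em $\rho$-approximation for
$G_n$} if
$$\smt(c)\;\le\;\min\{c^Tx\,|\,x\in P\}\;\le\;\rho\,\smt(c)
\qquad\mbox{for all }c\in\R^E_+.$$
It is {\em integral} if all its vertices are. The requirement $P=P+\R^E_+$ can be
met at the price of $|E|$ further inequalities. Thus, Stephan's linear program
gives an integral $2$-approximation.

We identify an integer point of $P$ with a multigraph. Taking for $c$ the
characteristic vector of a cut $\delta(W)$, we see that this multigraph connects
$S$. Conversely, any finite nonempty family $\mathcal R$ of multigraphs connecting
$S$ defines an integral polyhedron $\conv\mathcal R+\R^E_+$ that satisfies the left
inequality. Parallel edges are essential here. Indeed, if $\rho$ is finite, then
$P$ has a vertex supported on any given minimal Steiner tree. So a
$\rho$-approximation with 0/1-vertices has to contain all Steiner trees.

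\begin{Theorem} \label{T:size}
For every $\eps>0$ there is an $\alpha>0$ such that, for all sufficiently large
$n$, every integral $(5/3-\eps)$-approximation $P$ for $G_n$ satisfies
$\xc(P)\ge 2^{n^\alpha}$.
\end{Theorem}

Call a sequence $(P_n)_{n\ge1}$ {\em tractable} if $\min\{c^Tx\,|\,x\in P_n\}$ can
be computed in polynomial time for nonnegative integer vectors $c$.

\begin{Theorem} \label{T:time}
\begin{itemize}
\item[(i)] If, for some $\eps>0$, there is a tractable sequence of integral
$(5/3-\eps)$-approximations for the graphs $G_n$, then
$\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item[(ii)] There is a tractable sequence of integral $5/3$-approximations.
\end{itemize}
\end{Theorem}

Part (ii) is not new. It restates results of Pr\"omel and Steger~\cite{PS} and of
Iwata and Kobayashi~\cite{IK}, and it shows that the constant in (i) is best
possible. For the scheme~\eqref{eq:couple}, Theorem~\ref{T:size} has the following
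consequence.

\begin{Corollary} \label{C:couple}
Fix $k$ and $\eps>0$. Let $\MI$ consist of the sets $K\subseteq S$ with
$2\le|K|\le k$, and let $\bar c_K$ be the minimum cost of a Steiner tree for $K$ in
$G_n$. Let $\Pi\subseteq\R^\MI$ be a 0/1-polytope whose vertices are connected
hypergraphs on $S$. If
$\min\{\bar c^T\lambda\,|\,\lambda\in\Pi\}\le(5/3-\eps)\smt(c)$ for all $c\ge0$,
then $\xc(\Pi)\ge2^{n^{\Omega(1)}}$.
\end{Corollary}

\begin{proof}
Let $P^K$ be the dominant of the Steiner trees for $K$. A minimal such tree has at
most $k-2$ branch nodes. So $P^K$ is the convex hull of $n^{O(k)}$ sums of path
polyhedra, and $\xc(P^K)\le n^{O(k)}$ by~\cite{Balas}. By Theorem~\ref{T:stephan},
system~\eqref{eq:couple} describes an integral $(5/3-\eps)$-approximation with
$\xc(\Pi)+n^{O(k)}$ inequalities.
\end{proof}

Integrality cannot be dropped from these statements. The directed component
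relaxation of Byrka et al.~\cite{BGRS}, restricted to components of bounded size,
has a compact flow formulation. Goemans et al.~\cite{GORZ} showed that its
integrality gap is at most $\ln4$. Using it in place of $\Pi$
in~\eqref{eq:couple} and scaling, one obtains a compact $1.39$-approximation. For
general algorithms, even $\ln4$ has recently been passed~\cite{ln4}. Hence our
bounds cannot come from the inapproximability of the Steiner tree problem itself,
for which Chleb\'{\i}k and Chleb\'{\i}kov\'a~\cite{CC} proved the factor $96/95$.
We know of no earlier lower bound specific to integral approximations of Steiner
trees with parallel edges.

In mechanism design, exact optimization over a fixed family of solutions is called
{\em maximal-in-range}. The above remark on 0/1-vertices goes back to Nisan and
Ronen~\cite{NR}. Lower bounds for auctions and public projects are given
in~\cite{Buch,DSS,DN,PSS}. From this line of work we take the idea that a family
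with a good ratio must contain all solutions of a smaller hard problem. There, the
smaller problem is typically found by shattering, and the bidders' valuations
encode the hard instance. Our objective is linear, so the hard instance has to be
found in the polyhedron. A second difficulty is that the multigraphs in the family
may be wasteful. We must then rule out that other members undercut the intended
solutions.

We will use the following two results. All logarithms are binary.

\begin{Theorem}[Park and Pham~\cite{PP}] \label{T:pp}
There is a constant $C$ with the following property. Let $\MF$ be a family of
subsets of a finite set $X$, $|X|\ge2$, that is closed under taking supersets.
Suppose that the random set containing each element independently with probability
$p$ belongs to $\MF$ with probability less than $1/2$. Then there is a family $\MG$
such that each member of $\MF$ contains a member of $\MG$ and
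$\sum_{Y\in\MG}(p/(C\log|X|))^{|Y|}\le1/2$. \hfill$\Box$
\end{Theorem}

\begin{Theorem}[Braun et al.~{\cite[Theorem 1 and Section 3]{BFPS}}] \label{T:bfps}
Suppose that a polyhedron $F$ has valid inequalities indexed by $u\in\{0,1\}^d$ and
points indexed by $v\in\{0,1\}^d$ such that inequality $u$ has slack $(1-u^Tv)^2+1$
at point $v$. Then $\xc(F)\ge2^{\Omega(d)}$. \hfill$\Box$
\end{Theorem}

In Section~\ref{Sec:2}, we show that a ratio below $5/3$ forces many occurrences of
a certain local configuration, and we choose such a configuration that cannot be
improved. In Section~\ref{Sec:3}, we glue copies of it to a face that encodes
three-dimensional matchings, and we derive Theorems~\ref{T:size} and~\ref{T:time}.
Section~\ref{Sec:4} discusses what remains open.

\section{A rigid pattern for ratios below $5/3$} \label{Sec:2}

Throughout this section, we fix $0<\eps<1$, an infinite sequence of values of $n$,
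and for each of them an integral $(5/3-\eps)$-approximation $P$ for $G_n$.
Asymptotic notation refers to $n\to\infty$.

A {\em pattern} $\tau$ is a finite connected bipartite multigraph, which does not
depend on $n$. Its nodes are called {\em blocks}. One color class consists of the
{\em terminal blocks}, one of which is the {\em root}, and the other of the
{\em Steiner blocks}. The blocks other than the root are disjoint nonempty finite
sets of {\em slots}, and each slot has kind $T$ or $N$. Steiner blocks have only
$N$-slots. Each terminal block other than the root has at least one $T$-slot. A
{\em copy} of $\tau$ is any map that sends $T$-slots to $T$ and $N$-slots to $N$.
So a pattern with $k$ slots has $n^k$ copies.

Let $I$ be a set of copies of $\tau$, and let $U\subseteq N$. An integer point
$x\in P$ {\em realizes} the pair $(I,U)$ if the following conditions hold.
\begin{itemize}
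\item The copies in $I$ are injective, and their images and $U$ are pairwise
disjoint.
\item No edge of $x$ is incident with $U$.
\item Contract the image of each block under each copy in $I$, contract all
remaining nodes to one root, and delete loops. Then $x$ becomes the union of $|I|$
instances of $\tau$, one on the blocks of each copy, glued at the root.
\end{itemize}
If $(I,U)$ is realizable, then so is every pair contained in it componentwise.

The pattern $\tau$ is {\em rich} if there are $0<\sigma<1$ and an infinite
subsequence along which the following holds for $s:=\lceil n^\sigma\rceil$: the pair
formed by $s$ random copies of $\tau$ and $s^2$ random nodes of $N$ is realizable
with probability at least $n^{-o(s)}$. Here all choices are uniform and independent.

A terminal block other than the root is a {\em leaf} if it has degree one, and an
{\em inner block} otherwise. Let $p(\tau)$ and $\ell(\tau)$ be the numbers of leaves
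and inner blocks. For a Steiner block $y$, let $p_y$ be the number of adjacent
leaves and $w_y\ge1$ the number of its other edges, counted with multiplicity.
Define
\begin{equation} \label{eq:delta}
\Delta(\tau):=2|E(\tau)|-3\bigl(p(\tau)+\ell(\tau)\bigr)
=\sum_y(2w_y-p_y)-3\ell(\tau).
\end{equation}
We call $\tau$ {\em cheap} if $\Delta(\tau)<0$. This means that it spends fewer than
$3/2$ edges per terminal block that it connects to the root, which components with
three terminals cannot achieve. A {\em star} is a pattern with exactly one Steiner
block and no inner block.

\begin{Lemma} \label{L:minor}
Let $y$ be a Steiner block of a rich pattern.
\begin{itemize}
\item[(i)] The star obtained by merging all blocks except $y$ and its leaves into
the root is rich.
\item[(ii)] If $p_y=w_y=1$, then the pattern obtained by merging $y$ and its leaf
into the other neighbor of $y$ is rich.
\end{itemize}
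Here loops are deleted, and slots merged into the root are discarded.
\end{Lemma}

\begin{proof}
Restriction to the remaining slots maps uniform random copies to uniform random
copies, and realizable pairs to realizable pairs.
\end{proof}

To find a rich cheap pattern, we use weighted binary trees of the kind that Borchers
and Du~\cite{BD} used for restricted Steiner trees. Let $B_d$ be a complete binary
tree of height $d\ge1$ whose top node is joined to $r$ by an edge $e_0$. It has $2^i$
edges on level $i$, for $0\le i\le d$. Give cost $3$ to $e_0$, cost $2^{-i}$ to each
edge on level $0<i<d$, and cost $2^{1-d}$ to each edge on level $d$. The total cost
is $d+4$. A {\em frontier} is an edge set $\Phi\not\ni e_0$ that meets each path from
$r$ to a bottom node exactly once.

\begin{Lemma} \label{L:tree}
Let $x$ be a vector of positive integers on the edges of $B_d$ whose cost is less
than $5d/3$. Then some frontier $\Phi$ satisfies $2x_{e_0}+2x(\Phi)<3|\Phi|$.
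\end{Lemma}

\begin{proof}
Put $\psi_e:=3-2x_e$ on level $d$. For an edge $e$ with child edges $e',e''$, put
$\psi_e:=\max\{3-2x_e,\,\psi_{e'}+\psi_{e''}\}$. Then the maximum of
$3|\Phi|-2x(\Phi)$ over all frontiers is the sum of $\psi$ over the two children of
$e_0$. Suppose that no frontier is as claimed. Since $x_{e_0}\ge1$, it follows that
$\psi_{e_0}\le2x_{e_0}$.

Let $\chi_e:=1$ if $\psi_e$ is even and $\chi_e:=0$ otherwise, and put
$f_e:=-\psi_e+\chi_e/3$. We claim that
\begin{equation} \label{eq:potential}
x_e-\tfrac53\;\ge\;f_e-\tfrac12(f_{e'}+f_{e''}).
\end{equation}
Six times the difference of the two sides equals
$$3(\psi_e+2x_e-3)+3(\psi_e-\psi_{e'}-\psi_{e''})+\chi_{e'}+\chi_{e''}-2\chi_e-1.$$
Both brackets are nonnegative integers. If $\psi_e$ is even, the first bracket is odd
and hence positive. If $\psi_e$ is odd, then the second bracket is positive or one of
$\psi_{e'},\psi_{e''}$ is even. This proves~\eqref{eq:potential}.

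Multiply~\eqref{eq:potential} by $2^{-i}$ for $e$ on level $i$, and sum over the
levels $i<d$. The right-hand sides add up to $f_{e_0}-2^{-d}\sum f_e$, with the sum
taken over level $d$. Now $f_{e_0}\ge-2x_{e_0}$, and $f_e\le2x_e$ on level $d$. Hence
the cost of $x$ is at least $5d/3$, a contradiction.
\end{proof}

\begin{Lemma} \label{L:start}
There is a rich cheap pattern.
\end{Lemma}

\begin{proof}
Choose $d$ with $(5/3-\eps)(d+4)\le(1-\eps/2)\,5d/3$. A frontier $\Phi$, together
with multiplicities on $\Phi\cup\{e_0\}$ as in Lemma~\ref{L:tree}, defines a cheap
pattern. Its blocks are the components of $B_d-\Phi-e_0$, and the component of the
top node is its only Steiner block. The bottom nodes are $T$-slots, and the other
nodes except $r$ are $N$-slots. There is only a finite number $C_0$ of such patterns.

Put $s:=\lceil n^{1/10}\rceil$ and $t:=\lceil2C_0/\eps\rceil s$. Place $t$ trees $B_d$
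in $G_n$ by mapping all their slots uniformly and independently, and let $U$ consist
of $s^2$ random nodes of $N$. With probability $1-o(1)$, all chosen nodes are
distinct. In that case, give the edges of the $t$ trees their costs from $B_d$, give
cost $0$ to the edges from $r$ to the unused terminals, and give cost $2t(d+4)$ to all
other edges. Then $\smt(c)=t(d+4)$.

An optimal vertex $x$ of $P$ has cost at most $(1-\eps/2)\,t\cdot5d/3$. So it uses
none of the expensive edges. In particular, it avoids $U$, and since it connects $S$,
it uses every edge of the $t$ trees. On at least $\eps t/2\ge C_0s$ of the trees, its
cost is less than $5d/3$. By Lemma~\ref{L:tree}, some $s$ trees yield the same cheap
pattern, and $x$ realizes these $s$ copies together with $U$.

There are at most $C_02^t$ choices for the pattern and the indices of the $s$ trees.
So one fixed choice succeeds with probability at least $2^{-O(s)}=n^{-o(s)}$. Some
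pattern is chosen for infinitely many $n$, and it is rich.
\end{proof}

Next, we describe how copies of a pattern will be glued. A {\em triple system} is a
set $H\subseteq Z\times A\times B$, for disjoint finite sets $Z,A,B$, such that each
element lies in at least one and at most three triples. A {\em perfect matching} is a
set of triples that covers each element exactly once.

Let $\tau$ be a pattern with a Steiner block $y$ and two leaves $a,b$ adjacent to $y$.
The {\em body} of $\tau$ consists of all blocks except $y$, $a$, $b$, and the root. The
{\em host} $\tau[H]$ has the following blocks, each clone having its own slots: one
root, a clone of the body for each element of $Z$, a clone of $a$ for each element of
$A$, a clone of $b$ for each element of $B$, and a clone $y_e$ of $y$ for each triple
$e\in H$. Thus each triple $e$ determines a clone $\tau_e$ of the whole pattern. Two
blocks of the host are {\em adjacent} if they are adjacent in some $\tau_e$.

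A multigraph on the blocks of the host is {\em admissible} if it joins only adjacent
blocks, connects all terminal blocks, and gives degree one to every clone of a leaf of
$\tau$. Its {\em hybrid} at $z\in Z$ is the submultigraph on the root, the body of $z$,
the blocks $y_e$ with $z\in e$, and those clones of $a$ and $b$ that are attached to
these $y_e$. Isolated Steiner blocks are omitted. Since the clones of $a$ and $b$ have
degree one, distinct hybrids share only the root, and the hybrids partition the edges.
In particular, each hybrid is connected, and so it is a pattern.

For a hybrid $\tau'$, let $m(\tau')\in\{0,\dots,6\}$ be the number of clones of $a$ and
$b$ in it. We call $\tau'$ {\em pure} if $m(\tau')=2$ and both clones are attached to
the same $y_e$.

\begin{Lemma} \label{L:rigid}
There are a rich cheap pattern $\tau$ and blocks $y,a,b$ as above such that, for every
triple system and every admissible multigraph, each rich hybrid $\tau'$ satisfies
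$\Delta(\tau')\ge\Delta(\tau)$. Moreover, if equality holds, then $m(\tau')>2$ or
$\tau'$ is pure.
\end{Lemma}

\begin{proof}
First suppose that some rich star is cheap. Choose such a star $\tau$, with Steiner
block $y$, for which $(p_y,w_y)$ is lexicographically minimal. Since $p_y>2w_y$, we have
$p_y\ge3$. Let $a,b$ be any two leaves.

A rich hybrid $\tau'$ is a union of stars glued at the root. These stars are rich by
Lemma~\ref{L:minor}(i), and their $\Delta$-values add up to $\Delta(\tau')$. Each of them
has at most $p_y$ leaves. At most one has exactly $p_y$, because such a star contains
the whole body, which is nonempty. By minimality, a star with fewer leaves has
$\Delta\ge0$, and one with $p_y$ leaves has $\Delta\ge\Delta(\tau)$. As $\Delta(\tau)<0$,
we obtain $\Delta(\tau')\ge\Delta(\tau)$, and equality requires a star with $p_y$ leaves.
That star contains a clone of $a$ and a clone of $b$. So $m(\tau')>2$ or $\tau'$ is pure.

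Now suppose that no rich star is cheap. By Lemma~\ref{L:minor}(i) and~\eqref{eq:delta},
every rich pattern satisfies $\Delta\ge-3\ell$. Hence there is a rich cheap pattern
$\tau$ for which
\begin{equation} \label{eq:key}
\Bigl(\ell(\tau),\;\Delta(\tau),\;p(\tau),\;\sum_yp_y^2\Bigr)
\end{equation}
is lexicographically minimal. No Steiner block of $\tau$ has $p_y=w_y=1$, since the
operation of Lemma~\ref{L:minor}(ii) lowers $\Delta$ by one and does not increase $\ell$.
If $p_y\le1$ held for all $y$, we would therefore have $p_y\le w_y/2$ for all $y$. Inner
blocks have degree at least two, so $\sum_yw_y\ge2\ell(\tau)$, and~\eqref{eq:delta} would
give $\Delta(\tau)\ge0$. Thus some Steiner block $y$ has two leaves $a,b$.

Let $\tau'$ be a rich hybrid with $\Delta(\tau')\le\Delta(\tau)$. It is cheap, and its
inner blocks are clones of distinct inner blocks of $\tau$. The minimality
of~\eqref{eq:key} gives first $\ell(\tau')=\ell(\tau)$ and then
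$\Delta(\tau')=\Delta(\tau)$. In particular, no clone of an inner block has become a
leaf, so $p(\tau')=p(\tau)-2+m(\tau')$. Minimality now gives $m(\tau')\ge2$.

Suppose that $m(\tau')=2$. A leaf of $\tau$ that is not adjacent to $y$ keeps its
neighbor in $\tau'$. The other $p_y$ leaves of $\tau'$ are distributed over the blocks
$y_e$. Unless they are all attached to the same $y_e$, the last entry of~\eqref{eq:key}
decreases. Hence $\tau'$ is pure.
\end{proof}

\section{A face for three-dimensional matchings} \label{Sec:3}

Richness only says that an exponentially small fraction of all pairs is realizable. We
need a placement of the host for which {\em all} perfect matchings are realizable. The
next two lemmas bridge this gap.

The first keeps the setting of Section~\ref{Sec:2}. Its conclusion is modeled on the
container theorem of Campos and Samotij~\cite{CS}. The conditioning step in its proof is
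the entropy argument known from correlation rounding, see Raghavendra and Tan~\cite{RT}.

\begin{Lemma} \label{L:dense}
Let $\tau$ be a rich pattern with $k\ge1$ slots. There is a constant $0<\beta<1/4$ such
that, along an infinite subsequence, there are a set $\MC$ of $n^{k-o(1)}$ copies of
$\tau$ and a family $\MG$ of pairs with the following properties. Every pair $(I,U)$ with
$I\subseteq\MC$ that is not realizable contains a member of $\MG$, and
\begin{equation} \label{eq:small}
\sum_{(I,U)\in\MG}\bigl(n^{\beta-k}\bigr)^{|I|}\bigl(n^{\beta-1}\bigr)^{|U|}\;\le\;\frac12.
\end{equation}
\end{Lemma}

\begin{proof}
Take $\sigma$, $s$, and the subsequence from the definition of richness. Choose
$2\le\kappa\le n^{o(1)}$ such that the probability in that definition is at least
$2\kappa^{-s}$. Let $\MA$ be the set of those $s$-tuples of copies that are realizable
together with $s^2$ random nodes with probability at least $\kappa^{-s}$. Then $\MA$ is
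invariant under permuting the entries, and $|\MA|\ge\kappa^{-s}n^{ks}$.

Put $L:=\lfloor s^{1/3}\rfloor$. Suppose that a tuple in $\MA$ is realizable together with
$L$ random nodes with probability $\eta$. Splitting the $s^2$ nodes into groups of size $L$
shows that $\eta^{\lfloor s^2/L\rfloor}\ge\kappa^{-s}$. So $\eta=1-o(1)$, uniformly over
$\MA$.

Let $(g_1,\dots,g_s)$ be uniform in $\MA$. We write $\Ent$ for entropy and $\KL$ for
relative entropy. The numbers
$$d_i:=k\log n-\Ent(g_{i+1}\,|\,g_1,\dots,g_i),\qquad 0\le i<s,$$
are nonnegative, their sum is at most $s\log\kappa$, and by symmetry they are
nondecreasing. Hence $d_i\le2\log\kappa$ for $i\le s/2$, and there is an $i\le s/2-L$ with
$d_{i+L}-d_i=O(L\log\kappa/s)$.

Given $g_1,\dots,g_i$, let $\mu$ be the conditional law of $(g_{i+1},\dots,g_{i+L})$, and
let $\nu$ be the common conditional law of its entries. By the chain rule, the expectation
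of $\KL(\mu\,\|\,\nu^L)$ is
$$\sum_{j=0}^{L-1}(d_{i+j}-d_i)=O(L^2\log\kappa/s)=o(1).$$
The expectation of $\KL(\nu\,\|\,\mbox{uniform})$ is $d_i$. By Markov's inequality, we can
fix $g_1,\dots,g_i$ such that $\KL(\mu\,\|\,\nu^L)=o(1)$ and
$\KL(\nu\,\|\,\mbox{uniform})\le6\log\kappa$. By Pinsker's inequality, $L$ independent
samples from $\nu$ are part of a tuple in $\MA$ with probability $1-o(1)$. Consequently,
\begin{equation} \label{eq:iid}
\begin{array}{c}
\mbox{$L$ independent samples from $\nu$ and $L$ random nodes of $N$}\\
\mbox{form a realizable pair with probability $1-o(1)$.}
\end{array}
\end{equation}

Let $\MC:=\{g\,|\,\nu(g)\ge n^{-k}/2\}$. Then $\nu(\MC)\ge1/2$. The data processing
inequality gives $6\log\kappa\ge\nu(\MC)\log(n^k/|\MC|)-1$, and so $|\MC|=n^{k-o(1)}$.

Let $X$ be the disjoint union of $\MC$ and $N':=N\times\{1,\dots,n^{k-1}\}$. A subset of $X$
defines a pair $(I,U)$ by forgetting the second coordinates in $N'$. Draw samples from
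$\nu$ and uniform samples from $N'$, the two sample sizes being independent Poisson
variables of mean $L/2$. Then the elements of $X$ are drawn independently, each with
probability at least $p:=L/(8n^k)$. Both sample sizes are at most $L$ with probability
$1-o(1)$. So by~\eqref{eq:iid}, a $p$-random subset of $X$ defines a realizable pair with
probability $1-o(1)$.

Put $\beta:=\sigma/4$. For large $n$, Theorem~\ref{T:pp} gives a family $\MG'$ with
$\sum_{Y\in\MG'}(n^{\beta-k})^{|Y|}\le1/2$ such that every subset of $X$ whose pair is not
realizable contains a member of $\MG'$. Finally, choose for each node of $N$ one of its
$n^{k-1}$ representatives in $N'$, uniformly and independently. Let $\MG$ consist of the
pairs defined by those members of $\MG'$ that use only chosen representatives. It has the
covering property, and the expectation of the sum in~\eqref{eq:small} is at most $1/2$. So
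some choice satisfies~\eqref{eq:small}.
\end{proof}

A random map $\varphi$ into sets of size $n$ is {\em $K$-spread} if, for every $j$, any $j$
distinct arguments take any $j$ prescribed values with probability at most $(K/n)^j$. The
second lemma is a form of dependent random choice, see Fox and Sudakov~\cite{FS}.

\begin{Lemma} \label{L:spread}
For every $k$ there is a constant $C_k$ with the following property. Let
$\MC\subseteq\Omega_1\times\dots\times\Omega_k$, where $|\Omega_i|=n$ and
$|\MC|\ge\gamma n^k>0$. Let $\MH$ be a $k$-partite $k$-uniform hypergraph with $h\ge1$ edges,
possibly repeated, and all degrees between $1$ and $3$. Then there is a
$(2h/\gamma)^{C_k}$-spread random map that sends the $i$-th part of $\MH$ to $\Omega_i$, for
each $i$, and every edge to a member of $\MC$.
\end{Lemma}

\begin{proof}
For $k=1$, map the nodes uniformly and independently to $\MC$. Let $k>1$, and put
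$K':=(4h/\gamma)^{C_{k-1}}$ and $\eta:=\gamma/(4hK'^{3k})$.

For a node $v$ of the last part, let $W_v$ be the set of the other nodes in the edges at $v$.
An element $\omega\in\Omega_k$ {\em extends} an assignment of values to $W_v$ if, after
mapping $v$ to $\omega$, all edges at $v$ are sent to $\MC$. The assignment is {\em poor} if
fewer than $\eta n$ elements extend it. Define
$$b(\omega):=\sum_vn^{-|W_v|}\cdot
|\{\mbox{poor assignments to $W_v$ that $\omega$ extends}\}|,$$
and let $\gamma(\omega)$ be the density of $\MC_\omega:=\{g\,|\,(g,\omega)\in\MC\}$. The
average of $b(\omega)$ is at most $h\eta$, and that of $\gamma(\omega)$ is at least $\gamma$.
So some $\omega$ satisfies $\gamma(\omega)-\gamma\,b(\omega)/(2h\eta)\ge\gamma/2$. For this
$\omega$ we have $\gamma(\omega)\ge\gamma/2$ and $b(\omega)\le2h\eta/\gamma$.

Apply the induction hypothesis to $\MC_\omega$ and to $\MH$ without its last part. This gives a
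$K'$-spread map, and $\omega$ extends its restriction to each $W_v$. The probability that one of
these restrictions is poor is thus at most $K'^{3k}b(\omega)\le1/2$. Condition on none being
poor, and map each $v$ independently to a uniformly chosen extension. The resulting map is
$\max\{2K',1/\eta\}$-spread.
\end{proof}

For a triple system $H$, let $Q(H)\subseteq\R^H$ be the convex hull of the characteristic vectors
$\chi^M$ of its perfect matchings. Distances are taken in the maximum norm. The following theorem
is the core of both lower bounds.

\begin{Theorem} \label{T:face}
For every $\eps>0$ there are $\alpha>0$ and $n_0$ such that the following holds for $n\ge n_0$.
Let $P$ be an integral $(5/3-\eps)$-approximation for $G_n$, and let $H$ be a nonempty triple
system that has a perfect matching and at most $n^\alpha$ triples. Then there are
\begin{itemize}
\item a face $F$ of $P$ given by a valid inequality $\theta^Tx\ge\theta_0$ with
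$\theta\in\{0,1,2,3\}^E$ and $\theta_0\in\{1,\dots,n\}$,
\item a set $D\subseteq E$ with pairwise disjoint subsets $D_e$, $e\in H$, and
\item integers $1\le t,\zeta\le n$
\end{itemize}
such that the map $\pi(x):=(x(D_e)/t)_{e\in H}$ has these properties.
\begin{itemize}
\item[(i)] For every perfect matching $M$, some $x\in F$ satisfies $x(D)=\zeta$ and
$\pi(x)=\chi^M$.
\item[(ii)] Every $x\in F$ satisfies $\dist(\pi(x),Q(H))\le6(x(D)-\zeta)/t+n^{-\alpha}$.
\end{itemize}
\end{Theorem}

\begin{proof}
We may assume that $\eps<1$. If the theorem is false, there is a sequence of counterexamples
$(n,\alpha,P,H)$ with $n\to\infty$ and $\alpha\to0$. In particular, $h:=|H|=n^{o(1)}$. Apply
Section~\ref{Sec:2} to this sequence. Take $\tau,y,a,b$ from Lemma~\ref{L:rigid}, let $k$ be the
number of slots of $\tau$, and take $\beta$, $\MC$, $\MG$, and the subsequence from
Lemma~\ref{L:dense}. We show that the conclusion holds for all large $n$ in this subsequence.
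Richness continues to refer to the original sequence.

Call a hybrid $\tau'$ {\em exceptional} if it is not rich and $\Delta(\tau')\le\Delta(\tau)$. At
each $z\in Z$, number the triples containing $z$, and name each clone of $a$ or $b$ in the hybrid
after the $y_e$ to which it is attached. A hybrid is then described by a list of edge
multiplicities, its {\em shape}. A hybrid has at most $k+4$ terminal blocks besides the root, so a
cheap one has boundedly many edges. Hence exceptional hybrids have at most $C_1$ shapes, where
$C_1\ge1$ depends only on $\tau$. Put
$$s:=\lceil n^{\beta/4}\rceil,\qquad C_2:=(9k+39)\,C_1,\qquad
t:=s\,\lceil C_2n^\alpha\rceil=s\,n^{o(1)}.$$

{\em A random placement.}
Let $H^*$ be the disjoint union of $t$ instances of $H$, with first part $Z^*$. The slots of the
clones $\tau_e$, $e\in H$, form the edges of a $k$-partite hypergraph of maximum degree at most
three. Apply Lemma~\ref{L:spread} to it and to $\MC$, independently for each instance. We obtain a
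$K$-spread map $\varphi$ on the slots of $\tau[H^*]$, with $K=n^{o(1)}$, that turns each $\tau_e$
into a copy $g_e\in\MC$. Independently, let $U_0$ consist of $s^2$ random nodes of $N$. Altogether
we have chosen at most $R:=kth+s^2=n^{\beta/2+o(1)}$ nodes. They are distinct with probability at
least $1-R^2K^2/n=1-o(1)$.

When they are distinct, identify each block of the host with its image, and let the root consist of
all other nodes. Let $D$ be the set of edges between adjacent blocks. Let $E_0$ consist of the edges
between distinct nonadjacent blocks and the edges incident with $U_0$. Put
$$\theta:=\chi^{E_0}+\sum_W\chi^{\delta(W)},$$
where $W$ runs over the clones of leaves of $\tau$, and let $\theta_0$ be their number. Each $W$
contains a terminal but not $r$. So $\theta^Tx\ge\theta_0$ is valid for $P$, and it defines the face
$$F=\{x\in P\,|\,x(E_0)=0,\;x(\delta(W))=1\mbox{ for all }W\}.$$
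Contracting the blocks turns each integer point of $F$ into an admissible multigraph.

We bound the probabilities of two bad events. Each includes the condition that the chosen nodes are
distinct.

{\em First bad event.}
For a perfect matching $M$ of $H^*$, consider the pair
\begin{equation} \label{eq:pair}
\Bigl(\{g_e\,|\,e\in M\},\;U_0\cup\bigcup_{e\notin M}\varphi(y_e)\Bigr).
\end{equation}
The first bad event is that one of these pairs is not realizable. That pair then contains some
$(I,U)\in\MG$. For fixed $(I,U)$, there are at most $R^{|I|+|U|}$ ways to specify which triples yield
the copies in $I$ and which random choices yield the nodes in $U$. Since $M$ is a matching, such a
specification prescribes the values of $k|I|+|U|$ distinct random choices. So the probability that
$(I,U)$ is contained in one of the pairs~\eqref{eq:pair} is at most
$$(RK^k/n^k)^{|I|}\,(RK/n)^{|U|}.$$
For large $n$ we have $RK^k\le n^\beta$. By~\eqref{eq:small}, the first bad event has probability at
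most $1/2$.

{\em Second bad event.}
The second bad event is that some integer point of $F$ has at least $C_1s$ exceptional hybrids.
Suppose that it has probability at least $1/4$ for infinitely many $n$. When it occurs, $s$ of these
hybrids have the same shape, and the point realizes their copies together with $U_0$. The number of
choices for the shape and the $s$ elements of $Z^*$ is at most
$$C_1\binom{th}{s}\le C_1(3th/s)^s=n^{o(s)}.$$
So one fixed choice succeeds with probability at least $n^{-o(s)}$.

Let $\tau'$ be the pattern of this choice and $k'$ its number of slots. The $s$ copies of $\tau'$ are
the values of $\varphi$ on $k's$ fixed distinct slots. So their joint law is at most
$K^{k's}=n^{o(s)}$ times the uniform law, and it is independent of $U_0$. Therefore, $s$ uniform
copies of $\tau'$ and $s^2$ uniform nodes are realizable with probability at least $n^{-o(s)}$. Some
shape occurs for infinitely many $n$, and its pattern is rich. This contradicts the definition of an
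exceptional hybrid.

Hence, for large $n$, we can fix an outcome in which the nodes are distinct and neither bad event
occurs. Put $\zeta:=|Z^*|\cdot|E(\tau)|$. For $e\in H$, let $D_e$ consist of the edges between $y_{e'}$
and the clone of $a$ in $\tau_{e'}$, for the $t$ triples $e'\in H^*$ that correspond to $e$. For large
$n$ we have $t,\zeta\le n$.

{\em Proof of (i).}
Use the given perfect matching in all $t$ instances, and let $x$ realize the resulting
pair~\eqref{eq:pair}. The edges of $x$ between distinct blocks are exactly those of the clones $\tau_e$
of the matched triples. So $x\in F$, $x(D)=\zeta$, and $\pi(x)=\chi^M$.

{\em Proof of (ii).}
The left-hand side is convex, the right-hand side is affine, and $F$ is the convex hull of its integer
points. So let $x\in F$ be integral, with hybrids $\tau_z$, $z\in Z^*$. Put
$$\varrho_z:=3\bigl(\Delta(\tau_z)-\Delta(\tau)\bigr)+m(\tau_z)-2.$$
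The hybrids partition the $x(D)$ edges and the terminal blocks other than the root. Since the three
parts of $H^*$ have the same size, it follows that
$$\sum_z\varrho_z=6\bigl(x(D)-\zeta\bigr).$$

If $\Delta(\tau_z)>\Delta(\tau)$, then $\varrho_z\ge1$. If $\Delta(\tau_z)\le\Delta(\tau)$ and $\tau_z$
is rich, then Lemma~\ref{L:rigid} shows that $\varrho_z\ge1$, or $\varrho_z=0$ and $\tau_z$ is pure. The
remaining hybrids are exceptional. There are fewer than $C_1s$ of them, and each has
$\Delta(\tau_z)\ge-3(k+4)$ and thus $\varrho_z\ge1-(9k+39)$. Consequently, the number of hybrids that are
not pure is at most
\begin{equation} \label{eq:impure}
6\bigl(x(D)-\zeta\bigr)+C_2s.
\end{equation}

In each instance of $H$, record for every triple $e$ whether the clone of $a$ in $\tau_e$ is attached to
$y_e$. This gives $t$ vectors in $\{0,1\}^H$ whose average is $\pi(x)$. If all hybrids of an instance are
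pure, then each $z$ selects one triple, and each clone of $a$ or $b$ belongs to exactly one selected
triple. So the vector of this instance is a perfect matching. Replace the vectors of the other instances
by any perfect matching. The new average lies in $Q(H)$, and its distance from $\pi(x)$ is at
most~\eqref{eq:impure} divided by $t$. As $C_2s/t\le n^{-\alpha}$, this proves (ii).

Thus the conclusion holds for some of the supposed counterexamples, a contradiction.
\end{proof}

We apply the theorem to the following standard instances.

\begin{Lemma} \label{L:cor}
For each $d\ge2$ there is a triple system $H_d$ with $d^{O(1)}$ triples, among them distinct triples
$e_{ij}$, $1\le i\le j\le d$, with the following property. The restrictions of the vectors $\chi^M$ of
perfect matchings to the $e_{ij}$ are exactly the vectors $(v_iv_j)_{i\le j}$ with $v\in\{0,1\}^d$.
\end{Lemma}

\begin{proof}
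Write the conditions $\xi_{ij}=\xi_{ii}\wedge\xi_{jj}$, $i<j$, as clauses, and apply the reduction from
satisfiability to three-dimensional matching in~\cite[Section 3.1.2]{GJ}. For each variable, it provides a
triple that is used exactly if the variable is set to true. The assignments that arise from perfect
matchings are exactly the satisfying ones.

It remains to bound the degrees. Replace an element that lies in $q>3$ triples by elements $u_1,\dots,u_q$,
one for each of these triples. For $1\le j<q$, add new elements $u'_j,u''_j$ to the other two parts, together
with the triples $\{u_j,u'_j,u''_j\}$ and $\{u_{j+1},u'_j,u''_j\}$. In a perfect matching, the new triples
cover all but one of the $u_j$, and any one can be left out. So the restrictions of the perfect matchings to
the old triples do not change.
\end{proof}

In what follows, $\alpha$ and $n_0$ are as in Theorem~\ref{T:face}. We apply that theorem to $H_d$, with
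\begin{equation} \label{eq:choice}
n\ge n_0,\qquad|H_d|\le n^\alpha,\qquad4d^2\le n^\alpha.
\end{equation}
For $\xi\in\R^{H_d}$, we denote by $\xi_{ij}$ the coordinate of $e_{ij}$.

\subsection{The size of extended formulations}

\begin{proof}[Proof of Theorem~\ref{T:size}]
For large $n$, choose $d=n^{\Omega(\alpha)}$ satisfying~\eqref{eq:choice}. For $u\in\{0,1\}^d$, define
$$f_u(\xi):=1-\sum_iu_i\xi_{ii}+2\sum_{i<j}u_iu_j\xi_{ij}.$$
At a perfect matching that corresponds to $v$, its value is $(1-u^Tv)^2$. So $f_u\ge0$ on $Q(H_d)$. The
absolute values of its linear coefficients add up to at most $d^2$. By Theorem~\ref{T:face}(ii), the
inequality
$$f_u(\pi(x))+6d^2\bigl(x(D)-\zeta\bigr)/t+1\;\ge\;0$$
is valid for $F$. By Theorem~\ref{T:face}(i), each $v$ has a point in $F$ at which the slacks of these
inequalities are $(1-u^Tv)^2+1$. Since $F$ is a face of $P$, Theorem~\ref{T:bfps} gives
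$\xc(P)\ge\xc(F)\ge2^{\Omega(d)}$. This is the claim, with a smaller value of $\alpha$.
\end{proof}

\subsection{The optimization problem}

\begin{proof}[Proof of Theorem~\ref{T:time}]
(i) We compute the size $\mathrm{mc}(\Gamma)$ of a maximum cut in a graph $\Gamma$ on $\{1,\dots,d\}$. Choose
$n=d^{O(1)}$ satisfying~\eqref{eq:choice}. The data that Theorem~\ref{T:face} provides for $P_n$ and $H_d$ have
polynomial length and do not depend on $\Gamma$. We use them as advice.

The linear function
$$f(\xi):=\sum_{\{i,j\}\in E(\Gamma),\;i<j}(2\xi_{ij}-\xi_{ii}-\xi_{jj})$$
has minimum $-\mathrm{mc}(\Gamma)$ on $Q(H_d)$, and the absolute values of its coefficients add up to at most
$2d^2$. Define $c$ by
$$c^Tx:=t\,f(\pi(x))+12d^2x(D).$$
This vector is integral and supported on $D$, and its entries lie between $0$ and $14d^2$. By
Theorem~\ref{T:face} and~\eqref{eq:choice},
$$-\mathrm{mc}(\Gamma)-\frac12\;\le\;\frac{\min\{c^Tx\,|\,x\in F\}-12d^2\zeta}{t}\;\le\;-\mathrm{mc}(\Gamma).$$
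So the minimum over $F$ determines $\mathrm{mc}(\Gamma)$.

This minimum is less than $\Lambda:=14d^2n+1$, and every vertex of $P_n$ outside $F$ has
$\theta^Tx\ge\theta_0+1$. Hence
$$\min\{(c+\Lambda\theta)^Tx\,|\,x\in P_n\}=\Lambda\theta_0+\min\{c^Tx\,|\,x\in F\}.$$
Thus one optimization over $P_n$ solves the NP-hard maximum cut problem.

(ii) Consider all sums $\sum_{K\in\mathcal K}\chi^{E(Y_K)}$, where $\mathcal K$ is a spanning hypertree on $S$
with hyperedges of size two or three, and $Y_K$ is a tree in $G_n$ that contains $K$. Let $P_n$ be the dominant
of their convex hull. Minimizing over $P_n$ means finding a cheapest such hypertree for the costs $\bar c_K$ of
Corollary~\ref{C:couple}, which are computable by shortest paths. The optimum is at most $\frac53\smt(c)$,
see~\cite{BD,Zel}. Pr\"omel and Steger~\cite{PS} reduced this problem to weighted parity in graphic matroids,
which the algorithm of Iwata and Kobayashi~\cite{IK} solves in polynomial time.
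\end{proof}

\section{Conclusion} \label{Sec:4}

We studied how far Stephan's spanning tree formulation for Steiner trees can be improved without losing
integrality. No choice of components and coupling polytope, and no other integral polyhedron in the edge space,
gives a compact formulation with a constant ratio below $5/3$. If polynomial-time optimization is required
instead of compactness, then $5/3$ is the exact threshold, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For compact formulations, we have not determined the threshold. It lies between $5/3$ and $2$. Our method cannot
pass $5/3$, because the faces it constructs are NP-hard to optimize over. On the other hand, the known way to
attain $5/3$ uses matroid parity. This generalizes nonbipartite matching, whose polytope has no compact
formulation~\cite{Rothvoss}. It would be interesting to know whether every integral approximation with a constant
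ratio below $2$ has a face that encodes nonbipartite matchings. That would be a route to showing that the ratio
in~\cite{Stephan} is optimal.

\end{document}
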